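# A Short Proof of the Solution Continuity of Parametric Generalized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider parametric generalized systems with a solid pointed closed convex ordering cone, a continuous constraint mapping with compact convex values, and continuous data that are strictly cone-monotone and cone-convex. We give a short self-contained proof of the theorem of Chen and Li that the weak efficient solution mapping is continuous and closed. When the cone has a base (a bounded one for super efficiency), the same proof shows that the efficient solution mapping and four proper efficient solution mappings are lower semicontinuous and Hausdorff continuous. An example shows that these five mappings need not be upper semicontinuous in the sense of Berge, contrary to the published statements.

**Key words:** *solution set mappings, parametric generalized systems, lower semicontinuity, Hausdorff continuity, scalarization*

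**Mathematics Subject Classification:** *49K40, 90C31, 49J53*

## 1 Introduction

Linear scalarization is a standard tool in the stability theory of vector equilibrium problems, also called generalized systems. Cheng and Zhu [5] applied it to weak vector variational inequalities in finite dimensions. For strictly monotone systems in topological vector spaces, Gong [9] proved the continuity of the weak efficient solution mapping, and Gong and Yao [11] proved the lower semicontinuity of the efficient solution mapping. Chen and Li [3] removed a uniform compactness hypothesis from both results. They also stated that the efficient and proper efficient solution mappings are continuous.

The arguments in [3] rest on four ingredients:

- a solvability theorem for the scalarized problems;
- the continuity of their solutions for each fixed functional;
- the density theorem of [10];
- the scalar characterizations of solution sets in [8].

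The closest simplification known to us is due to Chen, Li and Teo [4], who treat weak solutions by writing the solution mapping as a union of lower semicontinuous mappings. For non-weak solutions, Li et al. [14] again use scalarization and a density result, while Han and Gong [12] work under different hypotheses, without monotonicity.

In this paper, we shorten the whole argument by means of two observations. First, separation gives a solution of each scalarized problem in the form of a measure, and strict monotonicity forces this measure to sit at one point. Thus no fixed point theorem, KKM theorem or Minty lemma is needed. Second, we let the functional move together with the parameter. The *upper* semicontinuity of $(t,\mu)\mapsto V_{f+tg}(\mu)$, which is routine, then gives *lower* semicontinuity and density in one step, for all the solution concepts. No separate density theorem and no scalar characterization of proper efficiency is needed.

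We prove Theorem 4.2 of [3], on weak efficient solutions, at full strength, together with Lemma 3.1, Theorems 3.2 and 4.1 and Corollary 4.3 of that paper. The remaining continuity statements of [3], namely Theorem 3.3, Corollary 3.4 and Theorems 5.1–5.3, cannot be proved as stated, because **their upper semicontinuity assertions are false** (Example 4.2 and Remark 5.2). Under their hypotheses we prove lower semicontinuity, Hausdorff continuity, and upper semicontinuity at every parameter where the solution set is closed.

Several of our devices are classical. Lemma 2.1 is a theorem of the alternative in the manner of [6], and Lemma 2.2 is the argument behind Berge's maximum theorem [2]. Perturbing a functional by a strictly positive one is familiar from density theorems in the tradition of [1], such as that of [10]. The proof of Lemma 3.1 adapts two ideas about correlated equilibria: their existence follows from linear duality [13], and strict concavity or monotonicity makes them point masses [15, 17].

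Section 2 contains the setting and two elementary lemmas. The main theorem is proved in Section 3. Sections 4 and 5 apply it to efficient and proper efficient solutions, respectively.

## 2 Preliminaries

Let $X$ be a real Hausdorff topological vector space, $Y\neq\{0\}$ a real locally convex Hausdorff space, and $\Lambda$ a subset of a metric space. Let $C\subset Y$ be a pointed closed convex cone with $\operatorname{int}C\ne\emptyset$. Put
$$C^*=\{f\in Y^*\mid f\ge0\text{ on }C\},\qquad C^\sharp=\{f\in Y^*\mid f>0\text{ on }C\setminus\{0\}\}.$$
Note that $0\notin\operatorname{int}C$. Also, a nonzero continuous linear functional that is nonnegative on a set is positive on its interior.

Given a convex cone $P$, a mapping $\Phi$ on a convex set is *$P$-convex* if
$$t\Phi(y)+(1-t)\Phi(y')\in\Phi(ty+(1-t)y')+P$$
for all $y,y'$ in that set and all $t\in[0,1]$.

A mapping $G$ from a topological space to $2^X$ is *upper semicontinuous* (u.s.c) at $\mu_0$ if every open set containing $G(\mu_0)$ contains $G(\mu)$ for all $\mu$ near $\mu_0$. It is *lower semicontinuous* (l.s.c) at $\mu_0$ if every open set meeting $G(\mu_0)$ meets $G(\mu)$ for all $\mu$ near $\mu_0$. It is *continuous* if it is both, and *closed* if its graph is closed. It is *Hausdorff continuous* (H-continuous) at $\mu_0$ if, for each neighborhood $U$ of $0$ and all $\mu$ near $\mu_0$,
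$$G(\mu)\subset G(\mu_0)+U\quad\text{and}\quad G(\mu_0)\subset G(\mu)+U.$$

Let $A:\Lambda\to2^X$ have its values in a set $B\subset X$. Let $\psi:B\times\Lambda\to Y$ and $\varphi:B\times B\times\Lambda\to Y$, and put
$$F(x,y,\mu)=\psi(y,\mu)+\varphi(x,y,\mu)-\psi(x,\mu).$$
We use the hypotheses of [3, Lemma 3.1]:

- **(i)** $A$ is continuous, and its values are nonempty, compact and convex.
- **(ii)** $\psi$ and $\varphi$ are continuous.
- **(iii)** For $\mu\in\Lambda$ and $x,y\in A(\mu)$, we have $\varphi(x,x,\mu)\in C$ and $\varphi(x,y,\mu)+\varphi(y,x,\mu)\in-C$. The last sum lies in $-\operatorname{int}C$ if $x\ne y$.
- **(iv)** For $\mu\in\Lambda$ and $x\in A(\mu)$, the mapping $\psi(\cdot,\mu)+\varphi(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$.

Then $F$ is continuous and $F(x,\cdot,\mu)$ is $C$-convex. Since $C$ is pointed, for $x,y\in A(\mu)$ we also have
$$F(x,x,\mu)=0,\qquad F(x,y,\mu)+F(y,x,\mu)\in-\operatorname{int}C\quad\text{if }x\neq y.\tag{2.1}$$

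The weak efficient, efficient and $f$-efficient solution sets are
$$\begin{aligned}
V_W(\mu)&=\{x\in A(\mu)\mid F(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in A(\mu)\},\\
V(\mu)&=\{x\in A(\mu)\mid F(x,y,\mu)\notin-C\setminus\{0\},\ \forall y\in A(\mu)\},\\
V_f(\mu)&=\{x\in A(\mu)\mid f(F(x,y,\mu))\ge0,\ \forall y\in A(\mu)\},
\end{aligned}$$
where $f\in C^*\setminus\{0\}$. Clearly $V(\mu)\subset V_W(\mu)$ and $V_f(\mu)\subset V_W(\mu)$.

We quote only the following textbook results.

- *Hahn–Banach* [16, Theorem 3.4]. If a nonempty open convex subset of a real topological vector space omits $0$, then some continuous linear functional is positive on it.
- *Riesz and Fubini* [7, Chapter 7]. Let $K$ be a compact Hausdorff space. Every positive linear functional on the space $\mathcal C(K)$ of continuous real functions is integration against a finite Radon measure. For such a measure, the two iterated integrals of a continuous function on $K\times K$ agree.

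**Lemma 2.1.** *Let $P$ be a convex cone with nonempty interior in a real topological vector space $W$, and let $K$ be a nonempty convex set. If $\Phi:K\to W$ is $P$-convex and takes no value in $-\operatorname{int}P$, then some nonzero continuous linear functional is nonnegative on $P$ and on $\Phi(K)$.*

*Proof.* The set $\Phi(K)+\operatorname{int}P$ is open and convex and omits $0$. Hence there is a continuous linear functional $\ell$ with $\ell(\Phi(y))+t\ell(p)>0$ for all $y\in K$, $p\in\operatorname{int}P$ and $t>0$. Let $t\to0$ and $t\to\infty$, and use $P\subset\operatorname{cl}(\operatorname{int}P)$. □

**Lemma 2.2.** *Let $T$ and $W$ be topological spaces, and let $Q\subset W$ be closed. Let $G:T\to2^X$ be continuous with compact values contained in $B$, and let $\Phi:B\times B\times T\to W$ be continuous. Then*
$$S(\tau)=\{x\in G(\tau)\mid\Phi(x,y,\tau)\in Q,\ \forall y\in G(\tau)\}$$
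*is u.s.c and closed, and has compact values.*

*Proof.* Each $S(\tau)$ is closed in $G(\tau)$, hence compact. Let $O\supset S(\tau_0)$ be open. For $x\in G(\tau_0)\setminus O$, choose $y\in G(\tau_0)$ with $\Phi(x,y,\tau_0)\notin Q$. This relation persists near $(x,y,\tau_0)$, and each neighborhood of $y$ meets $G(\tau)$ for $\tau$ near $\tau_0$. So $x$ has an open neighborhood $U_x$ that misses $S(\tau)$ for all $\tau$ near $\tau_0$.

Finitely many $U_x$, together with $O$, cover $G(\tau_0)$. They therefore cover $G(\tau)$ for $\tau$ near $\tau_0$, and so $S(\tau)\subset O$ for $\tau$ near $\tau_0$. Thus $S$ is u.s.c. Closedness follows, since in $X$ the compact set $S(\tau_0)$ and any point outside it have disjoint neighborhoods. □

## 3 Continuity of the Weak Efficient Solution Set

We first solve the scalarized problems.

**Lemma 3.1.** *Suppose that (i)–(iv) hold. Then $V_f(\mu)$ is a singleton for all $f\in C^*\setminus\{0\}$ and $\mu\in\Lambda$.*

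*Proof.* Put $K=A(\mu)$, $h(x,y)=f(F(x,y,\mu))$ and $k(x,y)=h(x,y)+h(y,x)$. By (2.1), $k$ is zero on the diagonal of $K\times K$ and negative off it. Two solutions $x,y$ satisfy $k(x,y)\ge0$, so they coincide.

For existence, let $P$ be the cone of nonnegative functions in $\mathcal C(K)$, with the supremum norm. The mapping $y\mapsto h(\cdot,y)$ is $P$-convex. It takes no value in $-\operatorname{int}P$, because $h(y,y)=0$. By Lemma 2.1 and the Riesz theorem, there is a Radon probability measure $m$ on $K$ such that
$$\int_K h(x,y)\,dm(x)\ge0,\qquad\forall y\in K.\tag{3.1}$$
Integrating in $y$ gives $\iint k\,dm\,dm=2\iint h\,dm\,dm\ge0$. Since $k$ is continuous, nonpositive, and negative off the diagonal, the support of $m$ cannot contain two distinct points. Hence $m$ is the unit mass at some $a\in K$, and (3.1) says that $a\in V_f(\mu)$. □

The following is our main theorem. Part (a) contains Theorems 4.1 and 4.2 and Corollary 4.3 of [3]. Part (b) covers the other solution concepts.

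**Theorem 3.2.** *Suppose that (i)–(iv) hold.*

**(a)** *$V_W$ is continuous, H-continuous and closed on $\Lambda$, with nonempty compact values.*

**(b)** *Let $g\in C^*\setminus\{0\}$, and let $E:\Lambda\to2^X$ satisfy*
$$V_{f+g}(\mu)\subset E(\mu)\subset V_W(\mu),\qquad\forall f\in C^*,\ \forall\mu\in\Lambda.\tag{3.2}$$
*Then $E$ is l.s.c and H-continuous on $\Lambda$, and $\operatorname{cl}E(\mu)=V_W(\mu)$ for every $\mu$. Moreover, $E$ is u.s.c at each $\mu_0$ for which $E(\mu_0)$ is closed.*

*Proof.* By Lemma 2.2 with $Q=Y\setminus(-\operatorname{int}C)$, the mapping $V_W$ is u.s.c and closed, with compact values. The set $C^*\setminus\{0\}$ is nonempty by separation, and $E=V_W$ satisfies (3.2) for each $g$ in it. Hence (a) follows from (b) and Lemma 3.1.

To prove (b), let $x_0\in V_W(\mu_0)$ and let $O$ be an open set containing $x_0$. Lemma 2.1, applied to $F(x_0,\cdot,\mu_0)$, gives $f\in C^*\setminus\{0\}$ with $x_0\in V_f(\mu_0)$. By Lemma 3.1, $V_f(\mu_0)=\{x_0\}\subset O$.

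For $t\ge0$, the functional $f+tg$ is positive on $\operatorname{int}C$, hence nonzero. By Lemma 2.2 with $T=[0,1]\times\Lambda$ and $Q=[0,\infty)$, the mapping $(t,\mu)\mapsto V_{f+tg}(\mu)$ is u.s.c at $(0,\mu_0)$. So there is $t>0$ such that $V_{f+tg}(\mu)\subset O$ for all $\mu$ near $\mu_0$. This set is nonempty by Lemma 3.1, and it equals $V_{f/t+g}(\mu)\subset E(\mu)$. Therefore
$$E(\mu)\cap O\ne\emptyset\quad\text{for all }\mu\text{ near }\mu_0,\text{ including }\mu=\mu_0.\tag{3.3}$$
Since $E(\mu_0)\subset V_W(\mu_0)$, this proves both that $E$ is l.s.c at $\mu_0$ and that $\operatorname{cl}E(\mu_0)=V_W(\mu_0)$.

Next, let $U$ be an open neighborhood of $0$. The open set $E(\mu_0)+U$ contains $\operatorname{cl}E(\mu_0)=V_W(\mu_0)$. Hence $E(\mu)\subset V_W(\mu)\subset E(\mu_0)+U$ for $\mu$ near $\mu_0$.

For the other inclusion, take an open neighborhood $U_1$ of $0$ with $U_1-U_1\subset U$. Cover $V_W(\mu_0)$ by finitely many sets $x_i+U_1$ with $x_i\in V_W(\mu_0)$. By (3.3), $E(\mu)$ meets all of them for $\mu$ near $\mu_0$, and then $E(\mu_0)\subset E(\mu)+U$. Thus $E$ is H-continuous.

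Finally, if $E(\mu_0)$ is closed, then it equals $V_W(\mu_0)$. As $E\subset V_W$ and $V_W$ is u.s.c, $E$ is u.s.c at $\mu_0$. □

**Remark 3.3.** By Lemmas 2.2 and 3.1, each $V_f$ is single-valued and u.s.c, hence continuous. This is Lemma 3.1 of [3].

## 4 Hausdorff Continuity of the Efficient Solution Set

The next result contains Theorem 3.2 of [3] and corrects Theorem 3.3 and Corollary 3.4 of that paper. The boundedness hypotheses made there are not used.

**Theorem 4.1.** *Suppose that (i)–(iv) hold and $C^\sharp\ne\emptyset$. Then all conclusions of Theorem 3.2(b) hold for $E=V$. In particular, $V$ is l.s.c and H-continuous on $\Lambda$.*

*Proof.* Take $g\in C^\sharp$. For $f\in C^*$, the functional $f+g$ is negative on $-C\setminus\{0\}$. Hence $V_{f+g}(\mu)\subset V(\mu)\subset V_W(\mu)$, which is (3.2). □

Upper semicontinuity on $\Lambda$ cannot be added to this theorem.

**Example 4.2.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $\Lambda=[-1,1]$ and $A(\mu)=B=[-2,3]$. Let $\psi=0$ and
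$$\varphi(x,y,\mu)=(y-x)\,(x-\mu,\ x-\mu-1).$$
This mapping is continuous, bounded and affine in $y$, and
$$\varphi(x,y,\mu)+\varphi(y,x,\mu)=-(x-y)^2(1,1).$$
So (i)–(iv) hold, as do the other hypotheses of Theorem 3.3 and Corollary 3.4 of [3].

Write $s=x-\mu$, so that $F(x,y,\mu)=(y-x)(s,s-1)$.

- If $0<s<1$, then $(1-s,s)\in C^\sharp$ annihilates every $F(x,y,\mu)$, so $x\in V(\mu)$.
- If $s\le0$, then $F(x,3,\mu)\in-C\setminus\{0\}$.
- If $s\ge1$, then $F(x,-2,\mu)\in-C\setminus\{0\}$.

Hence $V(\mu)$ is the open interval $(\mu,\mu+1)$. The open set $(-\infty,1)$ contains $V(0)$, but $1\in V(\mu)$ whenever $0<\mu<1$. Thus $V$ is not u.s.c at $0$.

**Remark 4.3.** In the proof of Theorem 3.3 of [3], a functional $f'$ is chosen for each term of a net and is then treated as independent of the term. The same step occurs in the proof of Theorem 4.2 of [3]. The statement of that theorem is nevertheless true, by Theorem 3.2(a) above.

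## 5 Hausdorff Continuity of Proper Efficient Solution Sets

Write $\operatorname{cone}D=\{td\mid t\ge0,\ d\in D\}$. Let $M$ be a *base* of $C$, that is, a convex set with $C=\operatorname{cone}M$ and $0\notin\operatorname{cl}M$. By separation, fix $g\in Y^*$ with $r:=\inf g(M)>0$, and put $U_M=\{z\in Y\mid|g(z)|<r/2\}$.

For $x\in A(\mu)$, let $D=F(x,A(\mu),\mu)$. Following [3, 8], the point $x$ is called:

- *globally efficient* if $D\cap(-H\setminus\{0\})=\emptyset$ for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$;
- *Henig efficient* if $\operatorname{cone}D\cap(-\operatorname{int}\operatorname{cone}(U+M))=\emptyset$ for some neighborhood $U\subset U_M$ of $0$;
- *cone-Benson efficient* if $\operatorname{cl}\operatorname{cone}(D+C)\cap(-C)=\{0\}$;
- *super efficient* if for each neighborhood $U_0$ of $0$ there is a neighborhood $U$ of $0$ with $\operatorname{cone}D\cap(U-C)\subset U_0$.

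The corresponding solution sets are $V_G(\mu)$, $V_H(\mu)$, $V_{c-B}(\mu)$ and $V_S(\mu)$. To verify (3.2) for them we need only the easy direction of the scalarization results of [8], and we include the details.

**Theorem 5.1.** *Suppose that (i)–(iv) hold and $C$ has a base $M$. Then all conclusions of Theorem 3.2(b) hold for $E=V_G$, $V_H$ and $V_{c-B}$. If $M$ is bounded, they also hold for $E=V_S$. In particular, these mappings are l.s.c and H-continuous on $\Lambda$.*

*Proof.* It suffices to show that $V_{f+g}(\mu)\subset E(\mu)\subset V(\mu)$ for $f\in C^*$.

Let $x\in A(\mu)\setminus V(\mu)$. Then $D$ contains a point $d=-sb\ne0$ with $s>0$ and $b\in M$. For every admissible $H$ and $U$, this point lies in each of the sets $-H\setminus\{0\}$, $-\operatorname{int}\operatorname{cone}(U+M)$, $-C$ and $U-C$. Moreover, some neighborhood $U_0$ of $0$ omits $d$. So $x$ satisfies none of the four definitions.

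Now let $x\in V_\ell(\mu)$, where $\ell=f+g$. Then $\ell\ge r$ on $M$, so $\ell\in C^\sharp$. Also $\ell\ge0$ on $\operatorname{cl}\operatorname{cone}(D+C)$, a set that contains $\operatorname{cone}D$.

- The cone $H=\{\ell>0\}\cup\{0\}$ shows that $x\in V_G(\mu)$.
- For $U=U_M\cap\{\ell>-r\}$, the functional $\ell$ is nonnegative on $\operatorname{cone}(U+M)$, hence positive on its interior. So $x\in V_H(\mu)$.
- Since $\ell<0$ on $-C\setminus\{0\}$, we have $x\in V_{c-B}(\mu)$.
- Let $M$ be bounded and let $U_0$ be given. Choose a balanced neighborhood $U_1$ of $0$ with $U_1+U_1\subset U_0$, and $\varepsilon>0$ with $\varepsilon M\subset U_1$. Put $U=U_1\cap\{\ell<\varepsilon r\}$. Suppose that $u-sb\in\operatorname{cone}D$ with $u\in U$, $s\ge0$ and $b\in M$. Then $sr\le s\ell(b)\le\ell(u)<\varepsilon r$. Hence $s<\varepsilon$ and $u-sb\in U_1+U_1\subset U_0$. So $x\in V_S(\mu)$. □

**Remark 5.2.** In Example 4.2, the cone has the compact base $M=\{(a,1-a)\mid0\le a\le1\}$. For $0<s<1$, a large multiple of $(1-s,s)$ has the form $f+g$ with $f\in C^*$. The inclusions just proved therefore give
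$$V_G(\mu)=V_H(\mu)=V_{c-B}(\mu)=V_S(\mu)=(\mu,\mu+1).$$
None of these mappings is u.s.c at $0$. Thus the upper semicontinuity assertions in Theorems 5.1–5.3 of [3] fail, and Theorem 5.1 above is a corrected form of those results.

## References

[1] K.J. Arrow, E.W. Barankin and D. Blackwell, Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 1953, pp. 87–91.

[2] C. Berge, *Topological Spaces*, Oliver and Boyd, London, 1963.

[3] C.R. Chen and S.J. Li, On the solution continuity of parametric generalized systems, *Pac. J. Optim.* 6 (2010) 141–151.

[4] C.R. Chen, S.J. Li and K.L. Teo, Solution semicontinuity of parametric generalized vector equilibrium problems, *J. Global Optim.* 45 (2009) 309–318.

[5] Y.H. Cheng and D.L. Zhu, Global stability results for the weak vector variational inequality, *J. Global Optim.* 32 (2005) 543–550.

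[6] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957) 617–622.

[7] G.B. Folland, *Real Analysis*, 2nd ed., Wiley, New York, 1999.

[8] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.* 133 (2007) 151–161.

[9] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.* 139 (2008) 35–46.

[10] X.H. Gong and J.C. Yao, Connectedness of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 189–196.

[11] X.H. Gong and J.C. Yao, Lower semicontinuity of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 197–205.

[12] Y. Han and X.H. Gong, Lower semicontinuity of solution mapping to parametric generalized strong vector equilibrium problems, *Appl. Math. Lett.* 28 (2014) 38–41.

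[13] S. Hart and D. Schmeidler, Existence of correlated equilibria, *Math. Oper. Res.* 14 (1989) 18–25.

[14] S.J. Li, H.M. Liu, Y. Zhang and Z.M. Fang, Continuity of the solution mappings to parametric generalized strong vector equilibrium problems, *J. Global Optim.* 55 (2013) 597–610.

[15] A. Neyman, Correlated equilibrium and potential games, *Internat. J. Game Theory* 26 (1997) 223–227.

[16] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[17] T. Ui, Correlated equilibrium and concave games, *Internat. J. Game Theory* 37 (2008) 1–13.
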